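# Particle Langevin Training of Latent Energy-Based Models Anneals Its Own Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the energy and the decoder of a latent energy-based model both begin with a trained linear layer, the likelihood does not depend on the scale of the latent space. We ask which scale interacting particle Langevin training selects. In the large-particle limit it selects none: there is no fixed point at any step size $h$. Discretisation breaks a conservation law, and the particle cloud expands like $(1+h^2k)^{1/4}$ after $k$ iterations. The effective Langevin step therefore follows an AdaGrad schedule, and the discretisation bias disappears although $h$ is constant. With a stability cap on one learning rate, we prove convergence in average gradient norm for the exact marginal likelihood, without convexity. Under a Polyak–Łojasiewicz condition the likelihood gap is $O(1/k)$, and this rate is sharp. The cap is inactive for order $h^{-4}$ iterations, so the unmodified algorithm reaches a gap of $O(h^4)$, where freezing the prior can leave a gap of order $h^2$. The analysis extends to finitely many particles and to unadjusted sampling of the prior.

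## 1 INTRODUCTION

Latent energy-based models (LEBMs) draw a latent vector from a learned, unnormalised density and pass it through a decoder (Pang et al., 2020). Fitting them by maximum marginal likelihood estimation (MMLE) requires samples from the posterior of every data point. Marks, Wang and Akyildiz (2025) supply these with persistent particles. Their Energy-Based Interacting Particle Langevin Algorithm (EBIPLA) moves each particle by one unadjusted Langevin step of size $h$ per parameter update.

Under joint strong convexity, their error bound contains a term of order $h^{1/2}$ that no number of iterations or particles removes. Such terms are standard for unadjusted methods. They suggest that the iterates settle at a biased point near the maximiser.

LEBMs, however, have a feature that strong convexity excludes. Because the prior is learned, any invertible linear change of latent coordinates can be absorbed into the first layers of the two networks. The likelihood is blind to the latent scale, whereas a Langevin step of fixed size is not. *Which scale does EBIPLA choose, and what does that choice do to its bias?*

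**Contributions.**

- In Section 3, we derive an exact balance law between the first-layer weights and the second moment of the particles. It shows that mean-field EBIPLA cannot converge at any step size (Theorem 1).
- In Section 4.2, we show that the resulting expansion removes the discretisation bias (Theorem 2). To our knowledge, this is the first guarantee for constant-step, unadjusted particle MMLE in a general non-convex class that has no step-size error floor.
- In Section 4.3, we show that the same mechanism removes the discretisation bias of the prior sampler (Theorem 3).
- In Section 6, a Gaussian example shows that our rate is sharp and that the effect is lost when the prior is frozen.

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms and $\preceq$ for the Loewner order. For a family of laws $q=(q^m)_{m=1}^M$, $\mathbb E_q$ averages over a uniform index $m$ and $X\sim q^m$. The relative entropy $\mathrm{KL}$, the relative Fisher information $\mathrm{FI}$ and the squared 2-Wasserstein distance $\mathcal W^2$ between families are also averaged over $m$.

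## 2 BACKGROUND

Let $\theta=(\omega,W)$, where $W\in\mathbb R^{p\times d}$ stacks the first-layer weights of both networks and $\omega$ holds all other parameters. Let $A=\Pi W$ be the block of rows read by the energy, which may be all of $W$. On $\Theta=\{\theta:\operatorname{rank}A=d\}$, the model is
$$p_\theta(x)=\frac{e^{-u(\omega,Ax)}}{Z(\theta)},\qquad p_\theta(y\mid x)=e^{-v(\omega,Wx,y)}.$$

### 2.1 Maximum marginal likelihood estimation

Given data $y_1,\dots,y_M$, set $\psi_m(\omega,z)=u(\omega,\Pi z)+v(\omega,z,y_m)$ and
$$\phi_m(\theta,x)=-\log p_\theta(x,y_m)=\psi_m(\omega,Wx)+\log Z(\theta).$$
The objective is $\ell(\theta)=M^{-1}\sum_m\log p_\theta(y_m)$, with supremum $\ell_\star$. Let $\pi_\theta$ be the family of posteriors. The free energy of Neal and Hinton (1998) is
$$\mathcal F(\theta,q)=\mathbb E_q[\phi_m(\theta,X)+\log q^m(X)]=-\ell(\theta)+\mathrm{KL}(q|\pi_\theta).$$

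### 2.2 The latent symmetry

For invertible $T\in\mathbb R^{d\times d}$, write $\theta T=(\omega,WT)$. A change of variables gives
$$Z(\theta T)=\frac{Z(\theta)}{|\det T|},\qquad \ell(\theta T)=\ell(\theta),\qquad \mathcal F(\theta T,T^{-1}_\#q)=\mathcal F(\theta,q).\tag{1}$$
In particular, $\ell$ is never strongly concave. We measure gradients in the invariant norm
$$|\nabla\ell|_\theta^2=|\nabla_\omega\ell(\theta)|^2+|\nabla_W\ell(\theta)\,W^\top|^2,$$
which vanishes exactly at critical points. By *whitening* we mean applying (1) with $T=S^{1/2}$, where $S=\mathbb E_q[XX^\top]$.

## 3 THE ALGORITHM

### 3.1 EBIPLA and a stability cap

Each data point carries $N$ particles, and $\mathbb E_k$ denotes the average over all $MN$ particles at iteration $k$. With independent standard Gaussian noises $\xi$, the updates are
$$X_{k+1}^{m,n}=X_k^{m,n}-h\nabla_x\phi_m(\theta_k,X_k^{m,n})+\sqrt{2h}\,\xi_k^{m,n},\tag{2}$$
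$$\omega_{k+1}=\omega_k-hg_k+\sqrt{\tfrac{2h}{MN}}\,\xi_k^\omega,\qquad W_{k+1}=W_k-h_kG_k+\sqrt{\tfrac{2h_k}{MN}}\,\xi_k^W,\tag{3}$$
where $(g_k,G_k)=\mathbb E_k\nabla_\theta\phi_m(\theta_k,X)$. This gradient contains the prior expectation $\nabla\log Z$, which we treat as exact until Section 4.3.

By $N=\infty$ we mean the mean-field recursion, in which $\mathbb E_k$ is taken under the particle laws $q_k$ and (3) has no noise. Define
$$S_k=\mathbb E_k[XX^\top],\qquad F_k=\mathbb E_k[\nabla_x\phi_m\nabla_x\phi_m^\top],\qquad R_k=W_k^\top G_k.$$

EBIPLA is the choice $h_k=h$. The curvature of the loss in $W$ scales with $S_k$, so we also consider *capped EBIPLA*, which for a constant $\eta>0$ uses
$$h_k=\min\{h,\ \eta/\operatorname{tr}S_k\}.\tag{4}$$
The cap affects neither the Langevin step nor the learning rate of $\omega$.

### 3.2 A broken conservation law

The next two results use assumptions A1 and A2 of Section 4.1, and initial laws with finite second moments. They hold for every $h>0$.

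**Proposition 1 (Balance law).** *Let $N=\infty$. For any parameter sequence in $\Theta$ driving (2),*
$$R_k=\mathbb E_k[\nabla_x\phi_mX^\top]-I,\qquad S_{k+1}=S_k-h(R_k+R_k^\top)+h^2F_k.\tag{5}$$
*For EBIPLA, the matrix $Q_k=S_k-W_k^\top W_k$ satisfies*
$$Q_{k+1}-Q_k=h^2(F_k-G_k^\top G_k).\tag{6}$$

*Proof.* Differentiating the first identity in (1) at $T=I$ gives $W^\top\nabla_W\log Z=-I$. Also $W^\top\nabla_W[\psi_m(\omega,Wx)]=\nabla_x\phi_m\,x^\top$. This proves the formula for $R_k$, and expanding the second moment of (2) completes (5). Subtracting $W_{k+1}^\top W_{k+1}=W_k^\top W_k-h(R_k+R_k^\top)+h^2G_k^\top G_k$ gives (6). ∎

Thus $Q_k$ is conserved to first order in $h$. Training can make $G_k$ small, but the Langevin noise keeps $F_k$ positive.

**Theorem 1 (No equilibrium).** *Let $N=\infty$. Whatever rule updates the parameters, if $\operatorname{tr}R_k\to0$ then $\operatorname{tr}S_k\to\infty$. The EBIPLA iterates $\theta_k$ do not converge in $\Theta$. In particular, EBIPLA has no fixed point.*

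*Proof.* Put $s_k=\operatorname{tr}S_k$. Cauchy–Schwarz gives $(d+\operatorname{tr}R_k)^2\le s_k\operatorname{tr}F_k$. If $\operatorname{tr}R_k\to0$, then (5) yields
$$s_{k+1}\ge s_k+h^2d^2/(2s_k)-o(1).$$
Fix $a>0$. For large $k$, the sequence rises by at least a fixed amount whenever $s_k\le a$, and it never falls by more than $1$. Hence $\liminf s_k\ge a-1$, and so $s_k\to\infty$.

Suppose EBIPLA converged in $\Theta$. Then $G_k=(W_k-W_{k+1})/h\to0$, so $R_k\to0$. By A2, $d+\operatorname{tr}R_k\ge\operatorname{tr}(W_kS_kW_k^\top)/L-L$. The limit of $W_k$ has rank $d$, so $S_k$ would be bounded, a contradiction. ∎

## 4 NONASYMPTOTIC ANALYSIS

### 4.1 Assumptions

We require the following of each $f\in\{u,\psi_1,\dots,\psi_M\}$, at all $(\omega,z)$, for some $L\ge1$.

**A1 (Smoothness).** *The function $f$ is $C^3$, with*
$$|f(\omega,0)|+|\nabla_zf(\omega,0)|+\|\nabla_z^2f\|+\|\nabla_z^3f\|\le L,$$
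$$\|\nabla_\omega\nabla_zf\|\le L(1+|z|),\qquad|\nabla_\omega f|+\|\nabla_\omega^2f\|\le L(1+|z|^2).$$

**A2 (Dissipativity).** $\langle z,\nabla_zf\rangle\ge|z|^2/L-L$.

**Remark 1 (Examples).** Take $u$ to be $|z|^2/2$ plus a tanh network whose later weights are smoothly reparametrised to a bounded range. Then A1 and A2 hold with a Gaussian decoder of mean $Bx$, where $B$ consists of the remaining rows of $W$. They also hold with $\Pi=I$ and a Gaussian decoder whose mean is another such network. Priors and posteriors may be multimodal. ◇

We fix $\theta_0\in\Theta$ and draw $X_0^{m,n}\sim q_0^m$ independently, from laws with finite entropy and finite fourth moments. Write $\mathcal F_0=\mathcal F(\theta_0,q_0)$. Bounds on the likelihood gap use one further assumption.

**A3 (Polyak–Łojasiewicz condition on a level set).** *There are $\mu,r>0$ such that $|\nabla\ell|_\theta^2\ge\mu(\ell_\star-\ell(\theta))$ whenever $-\ell(\theta)\le\mathcal F_0+r$.*

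Constants $c,C>0$ may depend on $L$, $\eta$, the dimensions, $\mathcal F_0$, $W_0$ and the averaged initial moments. They may also depend on $\mu,r$ when A3 is assumed. They have no other dependence on $M$, and none on $N$, the step sizes or the iteration count. Set
$$\sigma_k=\sqrt{1+h^2k},\qquad\tau_k=\frac h{\sigma_k}=\frac1{\sqrt{h^{-2}+k}},\qquad\varepsilon_K=CK^4\sqrt{\frac{\log(2MN)}{MN}},$$
with $\varepsilon_K=0$ when $N=\infty$.

### 4.2 Convergence with exact gradient

**Theorem 2.** *Suppose A1 and A2 hold. For every sufficiently small $\eta$ there is $h_0>0$ such that the following holds for capped EBIPLA, for all $h\le h_0$ and $K\ge h^{-2}$. With probability at least $1-\varepsilon_K$, for all $1\le k\le K$:*

*(i) $C^{-1}\sigma_kI\preceq S_k\preceq C\sigma_kI$. In particular, the iterates are those of uncapped EBIPLA while $k\le ch^{-4}$.*

*(ii) The exact marginal likelihood satisfies*
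$$\frac1k\sum_{j<k}|\nabla\ell|_{\theta_j}^2\le C\Big(\frac1{hk}+\frac1{\sqrt k}\Big).$$

*(iii) If A3 also holds, then*
$$\ell_\star-\ell(\theta_k)\le Ce^{-ck\tau_k}+\frac{Ch^2}{1+h^2k}.$$

*When $N=\infty$, these bounds hold for every $k$, and as $k\to\infty$,*
$$\frac h{|S_k|}\sim\Big(2\sum_{j<k}\operatorname{tr}(S_jF_j)\Big)^{-1/2}.\tag{7}$$

*Proof.* See Appendices B.1 and B.2. ∎

**Remark 2 (Convergence rate).** Every error term tends to zero at fixed $h$. For finite $N$, taking $k=K\approx(MN)^{1/9}$ sends both the error and the failure probability to zero as $MN\to\infty$. For uncapped EBIPLA under A3, the gap falls to $O(h^2)$ and then continues to $O(h^4)$ by iteration $ch^{-4}$. This does not make tuning redundant: for a known target accuracy, a smaller $h$ can reach it sooner. ◇

**Remark 3 (AdaGrad).** In whitened coordinates, (2) is a Langevin step with matrix step size $hS_k^{-1}$, and $\operatorname{tr}(S_jF_j)$ is the mean squared whitened gradient. For $d=1$, (7) is therefore the AdaGrad rule (Duchi et al., 2011) with learning rate $1/\sqrt2$, whatever small $h$ was chosen. For $d>1$ it is the norm version of that rule. ◇

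The proof couples two estimates. While the free energy is bounded, $F_k$ is comparable to $S_k^{-1}$ up to small errors. The balance law then reads $S_{k+1}-S_k\asymp h^2S_k^{-1}$, which gives (i). Conversely, (i) makes the discretisation error in the free energy $O(\tau_k^3)$ per step. This is summable, so the free energy stays bounded. A single induction establishes both estimates.

### 4.3 Convergence with inexact gradient

Now estimate the prior expectation at iteration $k$ from $MN$ fresh unadjusted Langevin chains targeting $p_{\theta_k}(x)$. Each starts from $\mathcal N(0,I)$ and takes $J_k$ steps of constant size $\gamma$. For $N=\infty$ we use the law of the endpoint. This is the estimator of Marks et al. (2025), except that they use $M$ chains of fixed length.

**Theorem 3.** *Suppose A1–A3 hold, and take $\eta,h,K$ as in Theorem 2. There are constants $c_0,C_1>0$ such that, if*
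$$\gamma\le c_0h,\qquad J_k\ge C_1\frac{\sigma_k}\gamma\log\frac{\sigma_k}\gamma,$$
*then with probability at least $1-\varepsilon_K$, for all $k\le K$, conclusion (i) holds and*
$$\ell_\star-\ell(\theta_k)\le C\Big(e^{-ck\tau_k}+\tau_k^2+\frac{\gamma^2}{h^2}\tau_k\Big).$$

*Proof.* See Appendix B.3. ∎

Both Langevin step sizes are constant, and neither leaves a bias. The price is that the prior chains must lengthen in order to cross the expanding latent space.

## 5 RELATED WORKS

**Particle Algorithms for MMLE.** Kuntz et al. (2023) introduce particle gradient descent, and Akyildiz et al. (2025) add parameter noise. The bounds of the latter, of Caprio et al. (2025) and of Marks et al. (2025) have a discretisation term of order $h^{1/2}$ in the parameter error. Sharrock and Akyildiz (2026) obtain order $h$ for a related scheme under further smoothness. Zhang and Akyildiz (2026) treat a broad continuous-time family under joint contractivity. The bias can be removed deliberately, by decreasing the Langevin step (De Bortoli et al., 2021) or by weighting the particles (Cuin et al., 2025). Theorem 2 uses neither device and needs no convexity or contraction.

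**Symmetry in Training.** Balance laws between adjacent layers are due to Arora et al. (2018) and Du et al. (2018). Kunin et al. (2021) and Ziyin et al. (2024) study how finite steps and gradient noise break them. The closest idea to ours is the automatic rate tuning of batch-normalised networks, where growth of the weight norm lowers the effective learning rate (Arora et al., 2019; Tanaka and Kunin, 2021). Here the growing object is a distribution of particles, the symmetry group is $GL(d)$, and what is annealed is the bias of a sampler. Redundant scale parameters also underlie parameter-expanded EM (Liu et al., 1998), where they serve to accelerate convergence.

**Langevin Discretisation.** Lemma 3 combines the interpolation of Vempala and Wibisono (2019) with the conditional-expectation estimate of Mou et al. (2022). We include a proof because we need its exact dependence on the latent scale.

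## 6 A GAUSSIAN EXAMPLE

Let $d=1$ and $W=(A,B)^\top$, with $x\sim\mathcal N(0,A^{-2})$ and $y\mid x\sim\mathcal N(Bx,1)$. The marginal is $\mathcal N(0,\nu)$, where $\nu=1+B^2/A^2$. Suppose that $\nu_\star=M^{-1}\sum_my_m^2>1$. Freezing $A=1$ leaves the family of marginals unchanged, but it changes what the algorithm learns.

**Proposition 2.** *Let $N=\infty$.*

*(a) If $A$ is frozen at $1$, every fixed point with $B\ne0$ has $\nu=\nu_\star/(1+h\nu_\star/2)$. Its likelihood gap is of order $h^2$.*

*(b) Suppose $A$ is trained and $\mathcal F_0<-\ell|_{\nu=1}$. For $\eta,h$ as in Theorem 2, the likelihood gap of capped EBIPLA is $O(1/k)$ and is not $o(1/k)$.*

*Proof.* See Appendix B.4. ∎

## 7 CONCLUSION

Learning the prior gives an LEBM a symmetry that its Langevin sampler does not share. This mismatch prevents the parameters from converging, and it also drives the discretisation bias to zero.

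The results have several limits.

- The constants involve a log-Sobolev constant that can be exponential in the dimension.
- With finitely many particles, we cover only a horizon polynomial in $MN$.
- Beyond $ch^{-4}$ iterations, we prove only non-convergence for the uncapped algorithm.
- The first assertion of Theorem 1 covers optimisers such as Adam, but our rates do not.
- A fixed Gaussian factor in the prior breaks (1), and such models are not covered.

# Supplementary Material

## A Preliminary results

We assume A1 and A2 throughout. For $b\ge1$, let $\mathcal K_b=\{\theta:\|W\|\le b,\ A^\top A\succeq b^{-2}I\}$.

### A.1 Bounded free energy controls the whitened weights

**Lemma 1.** *The free energy is bounded below, so $\ell_\star<\infty$. For each $E$ there is $b$ such that $\mathcal F(\theta,q)\le E$ implies $\theta S^{1/2}\in\mathcal K_b$, where $S=\mathbb E_q[XX^\top]$. Equivalently,*
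$$b^{-2}S^{-1}\preceq A^\top A\preceq W^\top W\preceq b^2S^{-1}.\tag{8}$$

*Proof.* Integrating A2 along rays and using A1 gives $|z|^2/C-C\le f\le C(1+|z|^2)$. By (1), we may take $S=I$. Then $\mathbb E_q\psi_m\ge|W|^2/C-C$ and $Z\ge c\det(A^\top A)^{-1/2}$. Comparison with a standard Gaussian gives $\mathbb E_q\log q^m\ge-C$. Hence
$$\mathcal F\ge|W|^2/C-\tfrac12\log\det(A^\top A)-C.$$
Since $\det(A^\top A)\le|W|^{2d}$, the right side is bounded below. If it is at most $E$, then $|W|$ is bounded above and $\det(A^\top A)$ is bounded away from zero. ∎

### A.2 Uniform estimates

We use the following published fact. Suppose $f\in C^2(\mathbb R^d)$ satisfies $|\nabla f(0)|\le a$, $\|\nabla^2f\|\le a$ and $\langle x,\nabla f\rangle\ge|x|^2/a-a$. Then $\pi\propto e^{-f}$ satisfies
$$\mathrm{KL}(\cdot|\pi)\le C\,\mathrm{FI}(\cdot|\pi),\qquad\mathcal W^2(\cdot,\pi)\le C\,\mathrm{KL}(\cdot|\pi),\tag{9}$$
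with $C=C(a,d)$. For the first inequality see Cattiaux et al. (2010) and Raginsky et al. (2017). It implies the second by Otto and Villani (2000).

**Lemma 2.** *Uniformly over $\theta\in\mathcal K_b$, the prior and the posteriors satisfy (9) and have bounded fourth moments. Moreover,*
$$|\nabla_\theta\mathcal F(\theta,q)|+\|\nabla_\theta^2\mathcal F(\theta,q)\|\le C(1+\mathbb E_q|X|^2),$$
$$|\nabla_\theta\mathcal F(\theta,q)-\nabla_\theta\mathcal F(\theta,q')|\le C(1+\mathbb E_q|X|^2+\mathbb E_{q'}|X|^2)^{1/2}\,\mathcal W(q,q').$$
*The last bound also holds for expectations of $\nabla_\theta[u(\omega,Ax)]$.*

*Proof.* On $\mathcal K_b$, the potentials $u(\omega,Ax)$ and $\psi_m(\omega,Wx)$ meet the hypotheses of (9) uniformly. Their normalised densities are at most $Ce^{-|x|^2/C}$. By A1, their first two $\theta$-derivatives are $O(1+|x|^2)$, and their mixed $(\theta,x)$-derivative is $O(1+|x|)$. The first two derivatives of $\log Z$ are prior means and covariances of these quantities, so they are bounded. This gives the first display. The second follows from an optimal coupling and Cauchy–Schwarz. ∎

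### A.3 One Langevin step

**Lemma 3.** *Let $f=\psi_m(\omega,W\cdot)$ and $\pi^m\propto e^{-f}$. Let $q$ have finite entropy and second moments, with $\mathbb E_q|WX|^2\le a$. Let $q_{(t)}$ be the law of $X_t=X-t\nabla f(X)+\sqrt{2t}\,\xi$, and put*
$$\epsilon=h\|W\|^2,\qquad\mathcal J=\int_0^h\mathrm{FI}(q_{(t)}|\pi)\,dt.$$
*There are $c,C$, depending only on $a,L,d$, such that for $\epsilon\le c$ and $0\le t\le h$,*
$$\mathrm{KL}(q_{(h)}|\pi)\le\mathrm{KL}(q_{(t)}|\pi)-\tfrac12\int_t^h\mathrm{FI}(q_{(s)}|\pi)\,ds+C\epsilon^3,\qquad\mathcal W^2(q,q_{(h)})\le Ch(\mathcal J+\epsilon^3).$$
*The same holds with $(u,A)$ in place of $(\psi_m,W)$.*

*Proof.* Write $w=\|W\|$ and $\mathrm{FI}_t=\mathrm{FI}(q_{(t)}|\pi)$. Let $\|\cdot\|_2$ be the $L^2$ norm, with $m$ uniform. For $t>0$, the laws $q_{(t)}$ solve the continuity equation with velocity $-\nabla\log(q_{(t)}/\pi)+e_t$, where
$$e_t(x)=\mathbb E[\nabla f(X_t)-\nabla f(X)\mid X_t=x,\,m].$$
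Young's inequality gives $\frac d{dt}\mathrm{KL}(q_{(t)}|\pi)\le-\frac34\mathrm{FI}_t+\|e_t(X_t)\|_2^2$.

By A1, $\|\nabla^2f\|\le Lw^2$ and $\|\nabla^3f\|\le Lw^3$. For $\epsilon\le1$ we also have $\|\nabla f(X)\|_2+\|\nabla f(X_t)\|_2\le Cw$. Put $X'=X-t\nabla f(X)$. Then
$$\|\nabla f(X')-\nabla f(X)\|_2\le C\epsilon w,\qquad\big\|\nabla f(X_t)-\nabla f(X')-\nabla^2f(X_t)\sqrt{2t}\,\xi\big\|_2\le C\epsilon w.$$
Differentiating the Gaussian convolution gives
$$\mathbb E[\sqrt{2t}\,\xi\mid X_t,m]=-2t\,\nabla\log q_{(t)}(X_t)=-2t\,[\nabla\log(q_{(t)}/\pi)-\nabla f](X_t).$$
Therefore $\|e_t(X_t)\|_2^2\le C\epsilon^2(\mathrm{FI}_t+w^2)$. For small $\epsilon$, it follows that $\frac d{dt}\mathrm{KL}\le-\frac12\mathrm{FI}_t+C\epsilon^3/h$. Integration proves the first claim for $t>0$.

To include $t=0$, note that $x\mapsto x-t\nabla f(x)$ is a diffeomorphism with Jacobian $1+O(t)$, that convolution increases entropy, and that $\mathbb Ef(X_t)\to\mathbb Ef(X)$. Hence $\limsup_{t\downarrow0}\mathrm{KL}(q_{(t)}|\pi)\le\mathrm{KL}(q|\pi)$.

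Finally, $\mathcal W^2(q,q_{(h)})$ is at most $h$ times the time integral of the squared $L^2$ norm of the velocity. This gives the second claim. ∎

## B Proofs

### B.1 A perturbed mean-field recursion

All our rates follow from one deterministic statement. Let $q_{j+1}$ be obtained from $q_j$ by the Langevin step (2) at $\theta_j$. Define $S_j,F_j,R_j,h_j$ from $(\theta_j,q_j)$, and write $\mathcal F_j=\mathcal F(\theta_j,q_j)$ and $\nabla_j=(g_j,G_j)=\nabla_\theta\mathcal F(\theta_j,q_j)$. Suppose that
$$\theta_{j+1}=\theta_j-(h\hat g_j,\,h_j\hat G_j),\qquad(\hat g_j,\hat G_j)=\nabla_j+\zeta_j.\tag{10}$$
A tilde denotes whitening by $S_j$. Thus $\tilde W_j=W_jS_j^{1/2}$, and a gradient $(g,G)$ becomes $(g,GS_j^{-1/2})$. Call the error $\zeta_j$ *$\delta$-admissible* if
$$|\tilde\zeta_j|\le\tau_j^{3/2}+\delta\tau_j.$$
Put $E=\mathcal F_0+r$, taking $r=1$ if A3 is not assumed. Let $b$ be given by Lemma 1.

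**Proposition 3.** *For sufficiently small $\eta$ there are $\kappa\ge1$ and $h_0,\delta_0\in(0,1)$ with the following property. Let $h\le h_0$. Suppose that either $\delta=0$, or A3 holds and $\delta\le\delta_0$. If $\zeta_j$ is $\delta$-admissible for all $j<k$, then*
$$\theta_j\in\Theta,\qquad\mathcal F_j\le E,\qquad\kappa^{-1}\sigma_jI\preceq S_j\preceq\kappa\sigma_jI\qquad(j\le k).\tag{11}$$
*If $\delta=0$, then $\sum_{j<k}(h|\tilde\nabla_j|^2+\tau_j|\nabla\ell|_{\theta_j}^2)\le C$. Under A3,*
$$\mathcal F_k+\ell_\star\le C(e^{-ck\tau_k}+\tau_k^2+\delta^2\tau_k).$$

*Proof.* We choose $\eta$ first, then $\kappa$, and then $h_0$ and $\delta_0$. In this proof, $c,C$ are independent of $\kappa$, whereas $c_\kappa,C_\kappa$ may depend on it. We use
$$\tau_j\le h,\qquad\sum_{j\ge0}\tau_j^3\le3h,\qquad2(\sigma_i-1)\le h\sum_{j<i}\tau_j\le3(\sigma_i-1).\tag{12}$$
The last pair of bounds follows from $\sigma_{j+1}-\sigma_j=h^2/(\sigma_j+\sigma_{j+1})$.

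Assume (11), and assume that the errors are admissible for $j\le k$. We prove (11) at time $k+1$, and obtain the other bounds along the way. Below, $j\le k$ and $i\le k+1$.

**Step 1: descent.** By (8) and (11), $h\|W_j\|^2\le b^2\kappa\tau_j$ and $\mathbb E_{q_j}|W_jX|^2\le db^2$. So Lemma 3 applies for small $h$. Write $\mathcal J_j$ for its integral, and $\tilde{\mathcal W}_j$ for the distance between $q_j$ and $q_{j+1}$ after whitening both by $S_j$. Then
$$\mathcal F(\theta_j,q_{j+1})\le\mathcal F_j-\tfrac12\mathcal J_j+C_\kappa\tau_j^3,\qquad\tilde{\mathcal W}_j^2\le C_\kappa\tau_j(\mathcal J_j+\tau_j^3).\tag{13}$$
The whitened Langevin increment has $L^2$ norm at most $C_\kappa\sqrt h\le1$. Hence the whitened $q_{j+1}$ has second moment at most $C$.

The whitened parameter increment is $\Delta=-\Lambda(\tilde\nabla_j+\tilde\zeta_j)$, where $\Lambda(g,G)=(hg,\,h_jGS_j)$. By (4) and (11), for small $h$ the spectrum of $\Lambda$ lies in $[h/\kappa,\eta]$. Define
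$$D_j=\langle\tilde\nabla_j,\Lambda\tilde\nabla_j\rangle\ge\frac h\kappa|\tilde\nabla_j|^2,\qquad\hat D_j=h|\hat g_j|^2+h_j|\hat G_j|^2.$$
Lemma 2 gives $|\tilde\nabla_j|\le C$, so $|\Delta|^2\le\eta\hat D_j\le C\eta^2$. For small $\eta$ we have $|\Delta|\le1/(2b)$, and the step stays in $\mathcal K_{2b}$. In particular, $\theta_{j+1}\in\Theta$.

Polarisation gives $\langle\tilde\nabla_j,\Delta\rangle=-\frac12(D_j+\hat D_j)+\frac12\langle\tilde\zeta_j,\Lambda\tilde\zeta_j\rangle$. By Taylor's theorem and Lemma 2,
$$\begin{aligned}\mathcal F_{j+1}-\mathcal F(\theta_j,q_{j+1})&\le\langle\tilde\nabla_j,\Delta\rangle+C\tilde{\mathcal W}_j|\Delta|+C|\Delta|^2\\&\le-\tfrac14(D_j+\hat D_j)+|\tilde\zeta_j|^2+\tilde{\mathcal W}_j^2.\end{aligned}\tag{14}$$
The constants $C$ so far are independent of $\eta$, and the second line holds once $\eta$ is small. We now fix $\eta$. Adding (13) gives, for small $h$,
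$$\mathcal F_{j+1}\le\mathcal F_j-\tfrac14(D_j+\hat D_j+\mathcal J_j)+C_\kappa\tau_j^3+2\delta^2\tau_j^2.\tag{15}$$
Summing, and using (12) and the lower bound on $\mathcal F$, we obtain
$$\sum_{j<i}(D_j+\hat D_j)\le C_\kappa\sigma_i.\tag{16}$$

**Step 2: the dissipation controls the true gradient.** Put $H_j=\mathrm{KL}(q_{j+1}|\pi_{\theta_j})$. The log-Sobolev inequality in whitened coordinates gives $\mathrm{KL}(\cdot|\pi_{\theta_j})\le C\|S_j\|\,\mathrm{FI}(\cdot|\pi_{\theta_j})$. Averaging the first bound of Lemma 3 over $t\in[0,h]$ therefore yields $\tau_jH_j\le C_\kappa(\mathcal J_j+\tau_j^4)$.

Fisher's identity says that $-\nabla\ell(\theta)=\nabla_\theta\mathcal F(\theta,q)$ at $q=\pi_\theta$. By Lemma 2 and the transport inequality in (9), $|\nabla\ell|_{\theta_j}^2\le C(|\tilde\nabla_j|^2+\tilde{\mathcal W}_j^2+H_j)$. Consequently,
$$\tau_j\big(|\nabla\ell|_{\theta_j}^2+H_j\big)\le C_\kappa(D_j+\mathcal J_j+\tau_j^4).\tag{17}$$

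**Step 3: the free energy stays below $E$.** If $\delta=0$, then (12) and (15) give $\mathcal F_{k+1}\le\mathcal F_0+C_\kappa h\le E$ and $\sum_{j\le k}(D_j+\mathcal J_j)\le C_\kappa$. With (17), this proves the claimed bound on the sum.

Under A3, put $a_j=\mathcal F_j+\ell_\star\ge0$. By (14),
$$a_{j+1}\le\ell_\star-\ell(\theta_j)+H_j+|\tilde\zeta_j|^2+\tilde{\mathcal W}_j^2.$$
Since $-\ell(\theta_j)\le\mathcal F_j\le E$, A3 applies at $\theta_j$. Then (13) and (17) give $\tau_ja_{j+1}\le C_\kappa(D_j+\mathcal J_j+\tau_j^3)$. Inserting this into (15) yields
$$(1+c_\kappa\tau_j)a_{j+1}\le a_j+C_\kappa\tau_j\beta_j,\qquad\beta_j=\tau_j^2+\delta^2\tau_j.$$
Because $\beta_j\le(1+\tau_j^2)\beta_{j+1}$, for $h\le c_\kappa/2$ we have $(1+c_\kappa\tau_j)\beta_{j+1}\ge\beta_j+c_\kappa\tau_j\beta_j/4$. Comparison of the two recursions gives
$$a_i\le a_0\prod_{j<i}(1+c_\kappa\tau_j)^{-1}+C_\kappa\beta_i.$$
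This is the claimed rate, since $\tau_j$ decreases. It also gives $\mathcal F_{k+1}\le\mathcal F_0+C_\kappa h\le E$.

**Step 4: the balance law survives the cap.** Put $\rho_j=h/h_j=\max\{1,h\operatorname{tr}S_j/\eta\}$ and $Q_j=S_j-\rho_jW_j^\top W_j$. For small $h$, $\rho_0=1$. Let $\zeta_j^W$ be the $W$-component of $\zeta_j$. By (5) and (10),
$$\begin{aligned}Q_{j+1}-Q_j=h^2F_j&-hh_j\hat G_j^\top\hat G_j+h\big(W_j^\top\zeta_j^W+(\zeta_j^W)^\top W_j\big)\\&-(\rho_{j+1}-\rho_j)W_{j+1}^\top W_{j+1}.\end{aligned}\tag{18}$$

For the main term, A1 and (8) give $F_j\preceq CW_j^\top W_j\preceq CS_j^{-1}$. The second-moment matrix of $\nabla_x\phi_m-S_j^{-1}X$ is positive semidefinite, so (5) gives
$$F_j\succeq S_j^{-1}+R_jS_j^{-1}+S_j^{-1}R_j^\top.$$
Since $R_jS_j^{-1}=S_j^{-1/2}\tilde W_j^\top\tilde G_jS_j^{-1/2}$, we obtain $h^2F_j\succeq h^2S_j^{-1}-C_\kappa h\tau_j|\tilde\nabla_j|\,I$.

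The other three terms of (18) are bounded in operator norm as follows.

- The first is at most $h\hat D_j$.
- The second is at most $2hb\kappa|\tilde\zeta_j|\le C_\kappa(\sqrt h+\delta)h\tau_j$.
- For the third, $\operatorname{tr}R_j=\langle\tilde W_j,\tilde G_j\rangle$ and (5) give $|\rho_{j+1}-\rho_j|\le C_\kappa h^2(|\tilde\nabla_j|+h)$. Step 1 gives $\|W_{j+1}\|^2\le4b^2\kappa/\sigma_j$. So the term is at most $C_\kappa h\tau_j(|\tilde\nabla_j|+h)$.

From $|\tilde\nabla_j|\le\sqrt h+|\tilde\nabla_j|^2/\sqrt h$ we get $h\tau_j|\tilde\nabla_j|\le\sqrt h\,(h\tau_j+\kappa D_j)$. By (12) and (16), all these errors, including the one in the lower bound on $h^2F_j$, sum over $j<i$ to at most $C_\kappa(\sqrt h+\delta)\sigma_i$. For $i\ge1$, Step 1 also gives $\operatorname{tr}S_i\le C\kappa\sigma_{i-1}$, so $(\rho_i-1)\|W_i\|^2\le C_\kappa h$.

Now define
$$Y_i=I+h^2\sum_{j<i}S_j^{-1}.$$
By (11) and (12), $Y_i\succeq\kappa^{-1}\sigma_iI$. For small $h$ and $\delta$, the total error therefore lies between $-Y_i/2$ and $Y_i/2$. Summing (18) gives
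$$\tfrac12Y_i-CI\preceq S_i-W_i^\top W_i\preceq CY_i,\tag{19}$$
where $C$ does not depend on $\kappa$.

**Step 5: closing the induction.** By Step 3, (8) holds at every $i\le k+1$. Together with (19), it shows that the least eigenvalue $\lambda$ of $S_i$ satisfies $\lambda-1/(b^2\lambda)\ge-C$. Thus $S_i\succeq cI$, and then $\|W_i\|\le C$ by (8). Now (19) gives $cY_i\preceq S_i\preceq CY_i$, and hence
$$Y_j+ch^2Y_j^{-1}\preceq Y_{j+1}\preceq Y_j+Ch^2Y_j^{-1}.$$
For small $h$, the maps $y\mapsto y+ch^2/y$ and $y\mapsto y+Ch^2/y$ increase on $[1,\infty)$. Therefore
$$\lambda_{\min}(Y_{j+1})^2\ge\lambda_{\min}(Y_j)^2+2ch^2,\qquad\lambda_{\max}(Y_{j+1})^2\le\lambda_{\max}(Y_j)^2+3Ch^2.$$
Since $Y_0=I$, we conclude that $C_0^{-1}\sigma_{k+1}I\preceq S_{k+1}\preceq C_0\sigma_{k+1}I$, with $C_0$ independent of $\kappa$ and $k$. The choice $\kappa=\max\{C_0,\|S_0\|,\|S_0^{-1}\|\}$ gives both the base case and the induction step. ∎

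From now on $\kappa$ is fixed and absorbed into the constants.

### B.2 Proof of Theorem 2

**The case $N=\infty$.** Apply Proposition 3 with $\zeta_j=0$. It gives the bounds in (i), and $\operatorname{tr}S_k\le d\kappa\sigma_k\le\eta/h$ for $k\le ch^{-4}$. Statement (ii) follows from $\tau_j\ge\tau_k$ and $1/(k\tau_k)\le1/(hk)+1/\sqrt k$. Statement (iii) follows from $-\ell(\theta_k)\le\mathcal F_k$.

For (7), fix $h$. We have $\sum_j|\tilde\nabla_j|^2<\infty$ and $\|R_j\|\le C|\tilde\nabla_j|$, so $\sum_{j<k}\|R_j\|=o(\sqrt k)$. By (5),
$$|S_{j+1}|^2-|S_j|^2=2h^2\operatorname{tr}(S_jF_j)-4h\operatorname{tr}(S_jR_j)+|S_{j+1}-S_j|^2.$$
The middle term sums to $o(k)$, because $\|S_j\|=O(\sqrt k)$ for $j<k$. The last term tends to zero, because $R_j\to0$ and $F_j\to0$. Thus $|S_k|^2=2h^2\sum_{j<k}\operatorname{tr}(S_jF_j)+o(k)$. Since $|S_k|^2\ge ch^2k$, this proves (7).

**The case $N<\infty$.** We show that the particle system is, path by path, an admissibly perturbed mean-field recursion.

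Let $\mathcal B$ be the set of deterministic parameter paths $\vartheta=(\omega_j,W_j)_{j\le K}$ starting at $\theta_0$, with $\|W_j\|\le b\sqrt\kappa$ and $|\omega_j-\omega_0|\le K$. Let $X_k^{m,n}(\vartheta)$ be the particles obtained by feeding $\vartheta$ into (2), using the algorithm's own initial points and noises. For fixed $\vartheta$ they are independent. Call their laws $q_k(\vartheta)$, and set
$$\Psi_k^{m,n}(\vartheta)=\big(xx^\top,\ \nabla_\theta[\psi_m(\omega_k,W_kx)]\big)\Big|_{x=X_k^{m,n}(\vartheta)},$$
$$\mathcal E=\sup_{k\le K,\ \vartheta\in\mathcal B}\Big|\frac1{MN}\sum_{m,n}\big(\Psi_k^{m,n}(\vartheta)-\mathbb E\Psi_k^{m,n}(\vartheta)\big)\Big|.$$

On $\mathcal B$, for small $h$, A1 and A2 give $|x-h\nabla_x\phi_m|^2\le|x|^2+1$. Hence
$$1+|X_k^{m,n}(\vartheta)|\le\Gamma_{m,n}:=1+|X_0^{m,n}|+\sum_{j<K}(1+|\xi_j^{m,n}|).$$
The average of $\mathbb E\Gamma_{m,n}^4$ is at most $CK^4$. By A1, $|\Psi_k^{m,n}|\le C\Gamma_{m,n}^2$. By a discrete Grönwall argument, $\Psi_k^{m,n}$ is $e^{CK}\Gamma_{m,n}^2$-Lipschitz in $\vartheta$.

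A net of $\mathcal B$ with mesh $e^{-CK}/\sqrt{MN}$ has log-cardinality at most $CK^2\log(2MN)$. Symmetrisation and the sub-Gaussian maximal inequality on this net give
$$\mathbb E\,\mathcal E\le CK^3\sqrt{\log(2MN)/(MN)}.$$
Since $\tau_K\ge(2K)^{-1/2}$, Markov's inequality shows that, for any fixed $c_1>0$, the event
$$\mathcal E+\max_{k\le K}\frac{|\xi_k^\omega|+|\xi_k^W|}{\sqrt{MN\tau_K}}\le c_1\tau_K^{3/2}\tag{20}$$
has probability at least $1-\varepsilon_K$.

Work on this event. Let $q_k$ be the deterministic map $q_k(\cdot)$ evaluated at the realised path. It depends only on $\theta_0,\dots,\theta_{k-1}$. Define $\zeta_k$ by (10), and suppose $\zeta_j$ is $0$-admissible for $j<k$. By Proposition 3, (8) and the bound $|\Delta|\le1$ of Step 1, the path up to time $k$, continued as a constant, lies in $\mathcal B$.

The empirical second moment and gradient at time $k$ are therefore within $\mathcal E$ of those under $q_k$. In particular, the empirical cap equals $h_k(1+O(\mathcal E))$. We also have $\|S_k^{-1/2}\|\le C$, $|\tilde\nabla_k|\le C$ and $h\ge h_k\ge c\tau_K$. Comparing (3) with (10) shows that $|\tilde\zeta_k|$ is at most $C$ times the left side of (20).

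For small $c_1$, this makes $\zeta_k$ $0$-admissible. By induction, Proposition 3 applies up to time $K$, and (i)–(iii) follow as before. ∎

### B.3 Proof of Theorem 3

Suppose (11) holds at time $k$, and condition on the past. Rescale the latent space by $x\mapsto x/\sqrt{\sigma_k}$. The parameter then lies in $\mathcal K_{b\sqrt\kappa}$, and gradient norms in these coordinates agree with whitened norms up to a factor $\sqrt\kappa$. Each prior chain $(\hat X_j)$ becomes an unadjusted Langevin chain with step $\gamma'=\gamma/\sigma_k$, started from $\mathcal N(0,I/\sigma_k)$.

For its potential $f$, A1 and A2 give $|x-\gamma'\nabla f(x)|^2\le(1-c\gamma')|x|^2+C\gamma'$. Also $\mathbb E|y+\sqrt{2\gamma'}\xi|^4\le|y|^4+C\gamma'(1+|y|^2)$. By Young's inequality,
$$\mathbb E|\hat X_{j+1}|^4\le(1-c\gamma')\,\mathbb E|\hat X_j|^4+C\gamma',$$
so the fourth moments are bounded uniformly.

Let $\mathrm{KL}_j$ be the relative entropy of the law of $\hat X_j$ with respect to the prior. Then $\mathrm{KL}_0\le C(1+\log\sigma_k)$. As in Step 2 above, Lemma 3 and (9) give
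$$(1+c\gamma')\,\mathrm{KL}_{j+1}\le\mathrm{KL}_j+C\gamma'^3.$$
For $C_1$ large, our choice of $J_k$ gives $\mathrm{KL}_{J_k}\le C\gamma'^2$. By (9) and Lemma 2, the whitened bias of the prior expectation is at most $C\gamma'=C(\gamma/h)\tau_k$.

Set $\delta=2C\gamma/h$, which is at most $\delta_0$ when $c_0$ is small. For $N=\infty$, the error $\zeta_k$ is $\delta$-admissible. Induction with Proposition 3 proves the theorem in this case.

For $N<\infty$, the Monte Carlo error of the prior average has conditional mean whitened norm at most $C/\sqrt{MN}$. The probability that it exceeds $c_1\tau_K^{3/2}$ at some $k\le K$ at which (11) holds is at most $CK^{7/4}/\sqrt{MN}$. Outside that event, and on (20), the induction of Appendix B.2 shows that every $\zeta_k$ is $\delta$-admissible, provided $c_1$ is small. ∎

### B.4 Proof of Proposition 2

Put $\chi_k=\mathbb E_k[Xy_m]$. Then
$$G_k=(A_kS_k-1/A_k,\ B_kS_k-\chi_k)^\top,\qquad\chi_{k+1}=\chi_k-h\big((A_k^2+B_k^2)\chi_k-B_k\nu_\star\big).$$
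Also $\ell=-\frac12\log(2\pi\nu)-\nu_\star/(2\nu)$. Hence $\ell_\star-\ell\asymp(\nu-\nu_\star)^2$ when $\nu$ ranges over a compact subset of $(0,\infty)$.

(a) At a fixed point, $\chi=B\nu_\star/\nu$ and $BS=\chi$, so $S=\nu_\star/\nu$. Given $m$, the particle is a stationary autoregression with mean $By_m/\nu$ and variance $1/(\nu(1-h\nu/2))$. Since $B^2=\nu-1$,
$$\frac{\nu_\star}\nu=\frac{(\nu-1)\nu_\star}{\nu^2}+\frac1{\nu(1-h\nu/2)}.$$
This rearranges to $\nu=\nu_\star/(1+h\nu_\star/2)$.

(b) Direct differentiation gives $|\nabla\ell|_\theta=|\nu-\nu_\star|\sqrt{\nu-1}/\nu$. For small $r$, the level set in A3 confines $\nu$ to a compact subset of $(1,\infty)$. So A3 holds, and Theorem 2 gives a gap of $O(1/k)$. In particular, $\nu_k\to\nu_\star$.

The whitened gradient is
$$\tilde\nabla_k=\big(\tilde A_k-1/\tilde A_k,\ \tilde B_k-\chi_k/\sqrt{S_k}\big),$$
and it is square-summable by Proposition 3. Thus $\tilde A_k^2=1+O(|\tilde\nabla_k|)$ and $\tilde B_k^2\to\nu_\star-1>0$. For large $k$, it follows that $|\chi_k|\asymp\sqrt{S_k}\asymp k^{1/4}$ and
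$$\frac{\chi_{k+1}}{\chi_k}=1+\frac h{S_k}\Big(\nu_\star\frac{\tilde B_k\sqrt{S_k}}{\chi_k}-\nu_k\tilde A_k^2\Big)=1+\frac h{S_k}\big(\nu_\star-\nu_k+O(|\tilde\nabla_k|)\big).$$
By Cauchy–Schwarz, $\sum_{1\le j\le k}j^{-1/2}|\tilde\nabla_j|=O(\sqrt{\log k})$. If the gap were $o(1/k)$, then $\nu_\star-\nu_k=o(k^{-1/2})$, and summing logarithms would give $\log|\chi_k|=o(\log k)$. This contradicts $|\chi_k|\asymp k^{1/4}$. ∎
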